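\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rall}{R_{\mathrm{all}}}

\title{Limits of moment estimates for the covering time of structured coupon collectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be the number of independent copies of a random subset $X$ needed to cover an $n$-set. Falgas-Ravry, Larsson and Markstr\"om bounded $T$ by first and second moment methods, and asked for estimates in terms of the pairwise intensities $\Pr(x,y\in X)$ when $X$ is transitive and $k$-uniform.

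We study how accurate such estimates can be when $k=o(n)$ and all the intensities $\Pr(A\subseteq X)$ with $|A|\le r$ are known. Put $\lambda=\log k/(L_r\log(n/k))$, where $L_r$ is the value of an explicit extremal problem for polynomials, with $L_1=1$, $L_2=2.455\ldots$ and $L_r\sim2\log r$. We show that the largest ratio between the mean covering times of two transitive $k$-uniform collectors sharing these intensities tends to $1$ if and only if $\lambda\to0$, is bounded if and only if $\lambda$ is bounded, and equals $(1+o(1))\lambda$ when $\lambda\to\infty$. With no assumption on symmetry or size, the largest ratio is $(1+o(1))\log n/L_r$ for $r=n^{o(1)}$.
\end{abstract}

\section{Introduction}
In this paper we ask how much the low-order statistics of a random coupon reveal about its covering time. The question comes from the work of Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM}. They showed that a transitive collector drawing $k$-subsets of an $n$-set, $k=o(n)$, finishes to first order between the times $\frac nk\log\frac nk$ and $\frac nk\log n$. They also gave conditions on the pairwise intensities which force the upper value. Their closing problem \cite[Problem~6.1(1)]{FLM} asks for estimates of the covering time of a general transitive uniform collector in terms of its coupon size and pairwise intensities.

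Our subject is the worst-case accuracy that any such estimate can have. When $k=o(n)$ and $k=n^{1-o(1)}$, we show that the pairwise intensities reduce the ratio between the two ends of the above range by the factor $2.455\ldots$, and by no more. In the same range intensities of any fixed order gain only a constant factor, which we identify. For every $k=o(n)$ we also find the order $r$ needed to determine the covering time asymptotically: it is necessary and sufficient that
\[\log (2r)\cdot\log(n/k)\gg\log k .\]

The paper is organised as follows. Section~\ref{sec:prelim} contains the elementary bounds and the polynomial problem which supplies our constants. The main results are stated in Section~\ref{sec:results}, and the upper bounds are proved in Sections~\ref{sec:compare}--\ref{sec:upper}. In Section~\ref{sec:constructions} we prove the matching lower bounds by constructing fast and slow collectors with the same intensities. We finish with some open questions.

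\subsection{Definitions}
We use the terminology of~\cite{FLM}. A \emph{random coupon} is a random subset $X$ of an $n$-set $V$. We always assume that each element of $V$ lies in $X$ with positive probability. The coupon is \emph{$k$-uniform} if $|X|=k$ almost surely, and \emph{transitive} if its law is preserved by a transitive group of permutations of $V$. The \emph{covering time} $T(X)$ is the number of independent copies of $X$ drawn until their union is $V$, and $T_{\frac12}$ is its median.

The \emph{intensities} of $X$ are the numbers $q_A=\Pr(A\subseteq X)$. Two coupons on $V$ are \emph{$r$-equivalent}, written $X\equiv_rY$, if their intensities agree whenever $|A|\le r$. Set
\[R(n,k,r)=\sup\left\{\frac{\E T(Y)}{\E T(X)}:\ X\equiv_rY,\ \text{both transitive and $k$-uniform}\right\},\]
and let $\Rall(n,r)$ be the same supremum over all $r$-equivalent pairs. Thus $R(n,k,r)$ is the best worst-case ratio between an upper and a lower bound on $\E T$ which use only intensities of order at most $r$. For $k=o(n)$, replacing $\E T$ by $T_{\frac12}$ changes $R(n,k,r)$ by a factor $1+o(1)$; see~\eqref{eq:meanmedian}.

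For $k$-uniform coupons we write $m=n/k$. Logarithms are natural, $H_r=\sum_{j\le r}1/j$, and \emph{whp} means with probability tending to $1$ as $n\to\infty$. The positive integers $k$ and $r$ may depend on $n$. All our asymptotic arguments remain valid along subsequences.

\subsection{Some examples}
Our first example shows that intensities of order one say very little.
\begin{example}
Let $k=o(n)$. A uniformly random arc of length $k$ in $\Z_n$ and a uniformly random $k$-subset of $\Z_n$ are $1$-equivalent. Their mean covering times are $(1+o(1))m\log m$ and $(1+o(1))m\log n$ respectively.
\end{example}
The second shows how a `lottery', in the sense of \cite[Example~2.3]{FLM}, can be hidden from the pairwise intensities.
\begin{example}
Let $3\mid n$. Let $X$ be $V$ with probability $\frac14$, and a uniformly random $\frac n3$-set otherwise. Let $Y$ be empty with probability $\frac14$, and a uniformly random $\frac{2n}3$-set otherwise. The sizes have the same first two moments, so $X\equiv_2Y$. However $\E T(X)\le4$, while $\E T(Y)$ has order $\log n$.
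\end{example}
Our constructions optimise this example and carry it over to transitive coupons of one prescribed size.

\subsection{Previous work}
Aldous~\cite{Aldous} characterised concentration of the covering time for general coupons. The criteria of~\cite{FLM} also locate it, when the coupons are small or the correlations weak. More recently Berend and Sher~\cite{BS} gave precise asymptotics for uniformly random $k$-sets, and Zderzhikov and Shabanov~\cite{ZS} proved that when $k\mid n$ the least mean covering time of a $k$-uniform coupon is $mH_m$. We are not aware of earlier results on $R(n,k,r)$ beyond those implied by the general bounds on covering times and by the following work.

Linial and Nisan~\cite{LN} showed that intersection probabilities of order at most $r$ determine the probability of a union of $n$ events up to a factor $1+o(1)$ when $r\gg\sqrt n$, and in general only up to a factor of order $n/r^2$ when $r\ll\sqrt n$; see also~\cite{KLS}. Applied to the events that given elements are uncovered, this gives $\Rall(n,r)\to1$ for $r\gg\sqrt n$, so the case $\alpha>1/2$ of Theorem~\ref{thm:all}(ii) is theirs. Our use of Chebyshev polynomials and linear programming duality follows~\cite{LN} and the work of Bogdanov, Ishai, Viola and Williamson~\cite{BIVW}, who call $r$-equivalence \emph{$r$-wise indistinguishability}.

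We borrow three further ideas. Section~\ref{sec:compare} adapts the interpolation method for diluted spin glasses~\cite{FL,PT}. The auxiliary sharp threshold estimate of Section~\ref{sec:threshold} is an application of the global hypercontractivity of Keevash, Lifshitz, Long and Minzer~\cite{KLLM}. In Section~\ref{sec:tail} we approximate a conditioned process by a mixture of Poisson processes, in the spirit of the pinning lemma~\cite{Montanari,RT}.

\section{Preliminaries: elementary bounds and extremal polynomials}\label{sec:prelim}

\subsection{Elementary bounds}
As in~\cite{FLM}, we let the coupons arrive at the times of a Poisson process of rate $1$. The sets $S\subseteq V$ then arrive independently, at rates $h(S)=\Pr(X=S)$. Let $U_t=U_t^X$ be the set of elements uncovered at time $t$, and put $f(t)=f_X(t)=\Pr(U_t\neq\emptyset)$. The function $f$ is smooth and decreases strictly from $1$ to $0$, and by Wald's identity
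\[\E T(X)=\int_0^\infty f(t)\,dt .\]
Define $\tau=\tau_X$ by $f(\tau)=\frac12$. The following is a form of \cite[Proposition~2.2 and Theorem~3.3(iii)]{FLM}.

\begin{proposition}\label{prop:elementary}
If $X$ is transitive and $k$-uniform, then $m\log m\le\tau\le m\log(2n)$.
\end{proposition}
\begin{proof}
The upper bound follows from $\E|U_t|=ne^{-t/m}$. The numbers $q_{\{x,y\}}$, $(x,y)\in V^2$, lie in $[0,1/m]$ and have average $1/m^2$. By convexity,
\[\frac{\E|U_t|^2}{(\E|U_t|)^2}=\frac1{n^2}\sum_{x,y}e^{tq_{\{x,y\}}}\le1+\frac{e^{t/m}}m .\]
The Cauchy--Schwarz inequality now gives $f(m\log m)\ge\frac12$.
\end{proof}

We record two more observations. Since $\E|W\cap X|^j=\sum_{v_1,\dots,v_j\in W}q_{\{v_1,\dots,v_j\}}$, the relation $X\equiv_rY$ implies
\begin{equation}\label{eq:poly}
\E P\left(\frac{|W\cap X|}{|W|}\right)=\E P\left(\frac{|W\cap Y|}{|W|}\right)
\end{equation}
for every non-empty $W\subseteq V$ and every polynomial $P$ of degree at most $r$. Next, let $X$ be transitive. Conditional on $U_t\ne\emptyset$, a uniformly chosen element of $U_t$ is uniformly distributed on $V$. Hence for every $S\subseteq V$,
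\begin{equation}\label{eq:sym}
\Pr(\emptyset\ne U_t\subseteq S)\le f(t)\,|S|/n .
\end{equation}

\subsection{Extremal polynomials}
Let $\ell(u)=-\log(1-u)$. Call a real polynomial $P$ \emph{$r$-admissible} if $\deg P\le r$ and $0\le P\le\ell$ on $[0,1)$. These polynomials form a compact convex set, and we define
\[L_r=\max\{P(1):\ P\text{ is $r$-admissible}\}.\]
We shall use A.~A.~Markov's inequality: if $\deg P\le r$, then $\max_{[0,1]}|P'|\le2r^2\max_{[0,1]}|P|$.

If $P(u)$ is $r$-admissible then so is $P(cu)$ for each $c\in[0,1]$. Hence every $r$-admissible $P$ satisfies $0\le P\le L_r$ on $[0,1]$. Let $P_0$ be a maximiser and let $0<\eps<1$. Markov's inequality, applied to $P_0-L_r/2$, gives
\begin{equation}\label{eq:nearone}
P_0(u)\ge(1-\eps)L_r\qquad\text{for }1-\eps/r^2\le u\le1 .
\end{equation}

For $r\ge3$ put $\delta_r=r^{-2}\log r$ and $d=\lfloor(r-1)/2\rfloor$, and let
\[\Pi_r(u)=\mathcal T_d\Big(\frac u{1-\delta_r}\Big)^2\Big/\mathcal T_d\Big(\frac1{1-\delta_r}\Big)^2,\]
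where $\mathcal T_d$ is the Chebyshev polynomial of degree $d$. Then $\deg\Pi_r\le r-1$. Since $\mathcal T_d(1+x)\ge1+d^2x$ for $x\ge0$, we have
\begin{equation}\label{eq:cheb}
0\le\Pi_r\le\Pi_r(1)=1\ \text{ on }[0,1],\qquad \Pi_r=O\big((\log r)^{-2}\big)\ \text{ on }[0,1-\delta_r].
\end{equation}

\begin{proposition}\label{prop:L}
We have $L_1=1$ and $L_2=\min_{0<u<1}\ell(u)/u^2=2.455\ldots$. Moreover $L_r\ge H_r$ for all $r$, and $L_r=2\log r+O(\log\log r)$ as $r\to\infty$.
\end{proposition}
\begin{proof}
The value of $L_1$ is immediate. A $2$-admissible polynomial has the form $au+bu^2$ with $a\ge0$, so it is at least $(a+b)u^2$ on $[0,1]$. We may therefore take $a=0$, which gives $L_2$. The Taylor polynomial $\ell_r(u)=\sum_{j\le r}u^j/j$ is $r$-admissible, so $L_r\ge H_r$.

By~\eqref{eq:nearone} we have $(1-\eps)L_r\le\log(r^2/\eps)$, and taking $\eps=1/\log r$ gives the asymptotic upper bound. For large $r$, the polynomial $\log(1/\delta_r)\,u\,\Pi_r(u)$ is at most $u$ on $[0,1-\delta_r]$ and at most $\ell(1-\delta_r)$ on $[1-\delta_r,1]$. It is thus $r$-admissible, and $L_r\ge\log(1/\delta_r)$.
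\end{proof}

\section{General comparison results}

\subsection{Results}\label{sec:results}
Our main theorem shows that the power of the intensities is governed by the parameter
\[\lambda=\lambda(n,k,r)=\frac{\log k}{L_r\log(n/k)} .\]

\begin{theorem}\label{thm:main}
Let $k=o(n)$, and let $r=r(n)\ge1$ be arbitrary.
\begin{enumerate}[(i)]
\item $R(n,k,r)\to1$ if and only if $\lambda\to0$.
\item $R(n,k,r)=O(1)$ if and only if $\lambda=O(1)$.
\item If $\lambda\to\infty$, then $R(n,k,r)=(1+o(1))\lambda$.
\end{enumerate}
\end{theorem}
The lower bounds are attained by rotation-invariant coupons on $\Z_n$. Two special cases are worth stating separately.
\begin{cor}
If $k=o(n)$ and $k=n^{1-o(1)}$, then
\[R(n,k,2)=(0.407\ldots+o(1))\frac{\log n}{\log(n/k)}.\]
If $k=n^{\beta+o(1)}$ for a fixed $\beta\in(0,1)$, then $R(n,k,r)\to1$ if and only if $r\to\infty$.\qed
\end{cor}

When $\lambda\to\infty$, the intensities cannot even separate a collector which attains the first moment bound from one which is faster by an unbounded factor.
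\begin{theorem}\label{thm:slowfast}
Let $k=o(n)$ and $\lambda\to\infty$. There are transitive $k$-uniform coupons $X\equiv_rY$ with
\[\E T(Y)=(1+o(1))\frac{n\log n}k\qquad\text{and}\qquad\E T(X)=o\Big(\frac{n\log n}k\Big).\]
\end{theorem}

We next drop all assumptions on the coupons.
\begin{theorem}\label{thm:all}
\begin{enumerate}[(i)]
\item If $r=n^{o(1)}$, then $\Rall(n,r)=(1+o(1))\log n/L_r$.
\item If $r=n^{\alpha+o(1)}$, where $\alpha\in(0,1]$ is fixed and $\frac1{2\alpha}$ is not an integer, then $\Rall(n,r)\to\lceil\frac1{2\alpha}\rceil$.
\end{enumerate}
\end{theorem}

The additional factor $\log(n/k)$ in the denominator of Theorem~\ref{thm:main}(iii) comes from the following tail bound.
\begin{theorem}\label{thm:tail}
For every $\eps>0$ there is a constant $C$ such that the following holds. If $X$ is transitive, $|X|\le n/m$ almost surely and $m\ge C$, then
\[f\big((C+y)\tau\big)\le m^{-(1-\eps)y}\qquad\text{for all }y\ge0 .\]
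\end{theorem}
The factor $1-\eps$ cannot be replaced by a constant greater than $1$. Indeed, for uniformly random singletons we have $m=n$ and $f(y\tau)\ge e^{-y\tau/n}\ge(2n)^{-y}$.

\subsection{Proofs: comparing equivalent collectors}\label{sec:compare}
For $r$-equivalent coupons the first $r$ integer moments of $|U_t|$ agree. We show that its small fractional moments can also be compared, after a change of speed.

\begin{lemma}\label{lem:compare}
Let $X\equiv_rY$. Then $f_Y(t)\le n^\theta f_X(ct)$ for all $t\ge0$, in each of the following cases:
\begin{enumerate}[(a)]
\item $\theta\in(0,1]$ and $c=1-e^{-\theta H_r}$;
\item $\theta=\theta_0/L_r$ and $c=(1-\eps)^3\theta_0$, where $\eps\in(0,\frac12]$ and $\theta_0=\eps/(4+2\log(1/\eps))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi(u)=1-(1-u)^\theta$. We first show that it suffices to find a polynomial $P$ of degree at most $r$ with
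\begin{equation}\label{eq:sandwich}
c\,\psi\le P\le\psi\quad\text{on }[0,1].
\end{equation}
For $W\ne\emptyset$ put $\psi_X(W)=\E\psi(|W\cap X|/|W|)$, and put $\psi_X(\emptyset)=0$. Then $\E|W\setminus X|^\theta-|W|^\theta=-|W|^\theta\psi_X(W)$, and similarly for $Y$. By \eqref{eq:poly} and \eqref{eq:sandwich} we have $c\psi_X(W)\le\psi_Y(W)$ for all $W$. Run the two collectors independently and set $W_s=U^Y_s\cap U^X_{c(t-s)}$ for $0\le s\le t$. Differentiating in each of the two time variables gives
\[\frac d{ds}\E|W_s|^\theta=\E\Big[|W_s|^\theta\big(c\psi_X(W_s)-\psi_Y(W_s)\big)\Big]\le0 .\]
Therefore $f_Y(t)\le\E|U_t^Y|^\theta\le\E|U^X_{ct}|^\theta\le n^\theta f_X(ct)$.

\medskip\noindent\textbf{Case (a).} We have $\psi(u)=\sum_{j\ge1}a_ju^j$ with $a_j=\frac\theta j\prod_{i<j}(1-\frac\theta i)\ge0$. Let $P(u)=\sum_{j\le r}a_ju^j$, so that $P\le\psi$. The function $(\psi-P)/u^r$ is non-decreasing and $P/u^r$ is non-increasing, so $\psi/P$ is non-decreasing on $(0,1]$. Hence $P\ge P(1)\psi$. Finally $P(1)=1-\prod_{j\le r}(1-\frac\theta j)\ge1-e^{-\theta H_r}$.

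\medskip\noindent\textbf{Case (b).} Let $P_1=(1-\eps)P_0+\eps\ell_r$, which is $r$-admissible, and let $u_0=1-\eps/r^2$. We claim that $P_1\ge(1-\eps)^2L_r\psi$ on $[0,1]$. On $[u_0,1]$ this follows from~\eqref{eq:nearone}. As in case (a), the ratio $\ell/\ell_r$ is non-decreasing, so on $(0,u_0]$
\[\frac{\ell}{\ell_r}\le\frac{\ell(u_0)}{\ell_r(u_0)}\le\frac{2\log r+\log(1/\eps)}{u_0^rH_r}\le4+2\log(1/\eps).\]
Since $\psi=1-e^{-\theta\ell}\le\theta\ell$, we get $L_r\psi\le\theta_0\ell\le\eps\ell_r\le P_1$ on $[0,u_0]$, which proves the claim. On the other hand $0\le\theta P_1\le\theta_0\le\eps$, whence $\psi\ge1-e^{-\theta P_1}\ge(1-\eps)\theta P_1$. Thus $P=(1-\eps)\theta P_1$ satisfies~\eqref{eq:sandwich}.
\end{proof}

\subsection{Proofs: a sharp threshold estimate}\label{sec:threshold}
To absorb the factor $n^\theta$ in Lemma~\ref{lem:compare} we need $f$ to decay quickly. We first establish this with a non-optimal constant.

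Give $\{0,1\}^I$, $I$ finite, a product measure with $\Pr(x_i=1)=p_i\in(0,1)$. Put $\sigma_i^2=p_i(1-p_i)$ and $\sigma_A=\prod_{i\in A}\sigma_i$. Let $\widehat F(B)$ be the coefficients of a function $F$ in the orthonormal basis $\prod_{i\in B}(x_i-p_i)/\sigma_i$, and let $N_\rho$ be the operator multiplying $\widehat F(B)$ by $\rho^{|B|}$. Let $D_iF=F|_{x_i=1}-F|_{x_i=0}$ and $D_A=\prod_{i\in A}D_i$. Then
\begin{equation}\label{eq:fourier}
\sigma_A^2\|D_AF\|_2^2=\sum_{B\supseteq A}\widehat F(B)^2\qquad\text{and}\qquad D_AN_\rho=\rho^{|A|}N_\rho D_A .
\end{equation}
The next lemma is a version of \cite[Theorem~3.4]{KLLM}. As we need unequal $p_i$, we include a short inductive proof; see~\cite{Zhao} for arguments of this kind.

\begin{lemma}\label{lem:hyper}
For all real functions $F,G$ on $\{0,1\}^I$,
\[\E\big[(N_{1/2}F)^2(N_{1/2}G)^2\big]\le\sum_{A\subseteq I}\sigma_A^2\|D_AF\|_2^2\|D_AG\|_2^2 .\]
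\end{lemma}
\begin{proof}
We use induction on $|I|$, the case $I=\emptyset$ being trivial. Fix $i\in I$, and put $z=x_i-p_i$ and $\sigma=\sigma_i$. Write $F=F_0+zF_1$ and $G=G_0+zG_1$, where $F_0,F_1,G_0,G_1$ do not depend on $x_i$, and let $a,b,c,d$ be their respective images under $N_{1/2}$. We have $\E z=0$, $\E z^2=\sigma^2$ and $|\E z^3|,\E z^4\le\sigma^2$. Averaging over $x_i$ alone,
\begin{align*}
\E_{x_i}\Big[\big(a+\tfrac{zb}2\big)^2\big(c+\tfrac{zd}2\big)^2\Big]
&\le a^2c^2+\sigma^2\Big(\frac{a^2d^2+b^2c^2}4+|abcd|+\frac{|ab|d^2+b^2|cd|}4+\frac{b^2d^2}{16}\Big)\\
&\le a^2c^2+\sigma^2(a^2d^2+b^2c^2+b^2d^2),
\end{align*}
by the AM--GM inequality. Apply the induction hypothesis to these four terms. Writing $\alpha_j=\|D_AF_j\|_2^2$ and $\beta_j=\|D_AG_j\|_2^2$, we obtain the bound
\[\sum_{A\not\ni i}\sigma_A^2\big(\alpha_0\beta_0+\sigma^2(\alpha_0\beta_1+\alpha_1\beta_0+\alpha_1\beta_1)\big).\]
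The right-hand side of the lemma is $\sum_{A\not\ni i}\sigma_A^2\big((\alpha_0+\sigma^2\alpha_1)(\beta_0+\sigma^2\beta_1)+\sigma^2\alpha_1\beta_1\big)$, which is at least as large.
\end{proof}

\begin{lemma}\label{lem:threshold}
Let $X$ be transitive with $|X|\le n/m$ almost surely, where $m\ge2$, and put $K=\frac1{13}\log m$. Then $f(t)\le(\tau/t)^K$ for $t\ge\tau$, and $1-f(t)\le(t/\tau)^K$ for $t\le\tau$.
\end{lemma}
\begin{proof}
Divide $[0,t]$ into $M$ equal intervals. Let $I$ be the set of pairs $i=(S,j)$ with $h(S)>0$ and $1\le j\le M$, and let $x_i$ indicate that $S$ arrives in the $j$th interval. Thus $p_i=1-e^{-th(S)/M}$, and we choose $M$ so that all $p_i\le\frac12$. Let $F$ be the indicator of $U_t\ne\emptyset$, a decreasing function of $x$.

Fix $i$ and let $G=D_iF$, which takes values in $\{0,-1\}$. Let $A\not\ni i$ have size $a$. Then $|D_AG|\le2^a$. If $D_AG\ne0$ at a point, then after the coordinates in $A\cup\{i\}$ are set to $0$, the uncovered set is non-empty and lies in the union of the corresponding $a+1$ coupons. By~\eqref{eq:sym} this has probability at most $2^{a+1}(a+1)/m$. Hence $\|D_AG\|_2^2\le2\cdot16^{|A|}/m$, a bound which is trivial when $i\in A$. Lemma~\ref{lem:hyper}, applied to two copies of $N_{1/4}G$, and~\eqref{eq:fourier} give
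\[\|N_{1/8}G\|_4^4\le\frac2m\sum_A\sigma_A^2\|D_AN_{1/4}G\|_2^2=\frac2m\sum_B8^{-|B|}\widehat G(B)^2\le\frac2m\|G\|_2^2 .\]
By H\"older's inequality, $\langle G,N_{1/8}G\rangle\le\|G\|_{4/3}\|N_{1/8}G\|_4\le(2/m)^{1/4}\|G\|_2^2$. Multiplying by $\sigma_i^2$ and summing over $i$, we find
\[\sum_B|B|\,8^{1-|B|}\widehat F(B)^2\le(2/m)^{1/4}\sum_B|B|\widehat F(B)^2 .\]
The weights $\widehat F(B)^2$, $B\ne\emptyset$, sum to $f(1-f)$. Let $d\ge1$ be the weighted mean of $|B|$. By Jensen's inequality, $8^{1-d}\le(2/m)^{1/4}d\le(2/m)^{1/4}e^{d-1}$. It follows that $d\ge1+\frac1{13}\log(m/2)\ge K$.

With $M$ held fixed we have $t\frac{dp_i}{dt}\ge\sigma_i^2$, and so
\[-tf'(t)=\sum_it\frac{dp_i}{dt}\|D_iF\|_2^2\ge\sum_B|B|\widehat F(B)^2\ge Kf(t)(1-f(t)).\]
Thus $t^Kf(t)/(1-f(t))$ is non-increasing. It equals $\tau^K$ at $t=\tau$, and both bounds follow.
\end{proof}

Let $X$ be transitive and $k$-uniform with $k=o(n)$. Then $K\to\infty$, and $\tau\to\infty$ by Proposition~\ref{prop:elementary}. Integrating the bounds of Lemma~\ref{lem:threshold} gives the first statement below, and the law of large numbers for the Poisson process gives the second:
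\begin{equation}\label{eq:meanmedian}
\E T(X)=(1+o(1))\tau\qquad\text{and}\qquad T_{\frac12}=(1+o(1))\tau,\qquad\text{uniformly in }X.
\end{equation}

\subsection{Proofs: the upper tail}\label{sec:tail}
To obtain the optimal constant we condition on $V$ being still uncovered at a late time $t$. On some shorter interval the conditioned process is close in entropy to a mixture of thinned Poisson processes. If $-f'(t)/f(t)$ is small, transitivity makes most of the effect of the thinning average out, and we contradict Lemma~\ref{lem:threshold}.

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
We may assume $\eps\le1$, and it is enough to prove the bound with $(1+\eps)^{-2}$ in place of $1-\eps$. Let $s=(1+\eps)\tau$, fix $t\ge(1+400/\eps^2)s$, and put $\kappa=-f'(t)/f(t)>0$. We shall show that if $m$ is large in terms of $\eps$ alone, then
\begin{equation}\label{eq:hazard}
(1+\eps)\kappa s>\log m .
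\end{equation}
Integrating this bound on $-f'/f$ from $802\eps^{-2}\tau$ onwards proves the theorem.

\medskip\noindent\textbf{Step 1: the conditioned process.}
Let $\Q$ be $\Pr$ conditioned on $U_t\ne\emptyset$, and let $\mathcal F_x$ be the history up to time $x$. Put $\phi_y(W)=\Pr(W\cap U_y\ne\emptyset)$. For $0\le x\le t$ and $S\subseteq V$ define, on the event $U_x\neq\emptyset$,
\[a_x(S)=1-\frac{\phi_{t-x}(U_x\setminus S)}{\phi_{t-x}(U_x)}=\Q(U_t\subseteq S\mid\mathcal F_x).\]
Write $\|a\|=\sum_Sh(S)a(S)$. From~\eqref{eq:sym} and the identity $-f'(t)=\sum_Sh(S)\Pr(\emptyset\ne U_t\subseteq S)$ we get
\begin{equation}\label{eq:a}
\E_\Q\,a_x(S)\le1/m\ \text{ whenever }h(S)>0,\qquad\E_\Q\|a_x\|=\kappa .
\end{equation}
With the convention $0\log0=0$, set
\[\Gamma(x)=\E_\Q\log\phi_{t-x}(U_x)=\frac1{f(t)}\E\big[\phi_{t-x}(U_x)\log\phi_{t-x}(U_x)\big].\]
We have $\partial_x\phi_{t-x}(W)=\sum_Sh(S)(\phi_{t-x}(W)-\phi_{t-x}(W\setminus S))$, and $U_x$ jumps to $U_x\setminus S$ at rate $h(S)$. Writing $\phi=\phi_{t-x}(U_x)$ and $a=a_x(S)$, it follows that
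\begin{align}
\Gamma'(x)&=\frac1{f(t)}\E\sum_Sh(S)\Big[(1+\log\phi)a\phi+(1-a)\phi\log\big((1-a)\phi\big)-\phi\log\phi\Big]\notag\\
&=\E_\Q\sum_Sh(S)\big[a+(1-a)\log(1-a)\big],\label{eq:gamma}
\end{align}
where the first expectation is restricted to $U_x\ne\emptyset$. In particular $0\le\Gamma'\le\kappa$.

\medskip\noindent\textbf{Step 2: comparison with a thinned process.}
For a function $a$ from subsets of $V$ to $[0,1]$, let $\Pr_a$ be the law of the process on $[0,s]$ in which each $S$ arrives at rate $(1-a(S))h(S)$. Its density with respect to the original law is $Z_a=e^{s\|a\|}\prod_j(1-a(S_j))$, the product being over the arrivals. Let $\mathcal E$ be the event that the arrivals in $[0,s]$ fail to cover $V$, so that $\Pr(\mathcal E)=f(s)$.

Let $x\le t-s$ and condition on $\mathcal F_x$. Let $\Q_x$ be the conditional law under $\Q$ of the arrivals in $(x,x+s]$, shifted to $(0,s]$. It is supported on $\mathcal E$, and has density $Z^*=\phi_{t-x-s}(U_{x+s})/\phi_{t-x}(U_x)$. A Poisson variable $N$ of mean $\mu$ satisfies $\E[Ng(N)]=\mu\E g(N+1)$. Hence the expected number of arrivals of $S$ under $\Q_x$ is
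\[sh(S)\,\frac{\phi_{t-x}(U_x\setminus S)}{\phi_{t-x}(U_x)}=sh(S)(1-a_x(S)).\]
In particular $Z_{a_x}>0$ holds $\Q_x$-almost surely, and by~\eqref{eq:gamma} the $\Q$-mean of $\E_{\Q_x}\log Z_{a_x}$ is $s\Gamma'(x)$. By Jensen's inequality,
\[\log\Pr_{a_x}(\mathcal E)\ge\log\E_{\Q_x}[Z_{a_x}/Z^*]\ge\E_{\Q_x}\log Z_{a_x}-\E_{\Q_x}\log Z^* .\]
Averaging over $\mathcal F_x$ gives
\[\E_\Q\big[-\log\Pr_{a_x}(\mathcal E)\big]\le\Gamma(x+s)-\Gamma(x)-s\Gamma'(x).\]
The integral of the right-hand side over $0\le x\le t-s$ equals
\[\int_{t-s}^t\Gamma-\int_0^s\Gamma-s\big(\Gamma(t-s)-\Gamma(0)\big)\le s\big(\Gamma(t)-\Gamma(t-s)\big)\le\kappa s^2 .\]
We may therefore fix $x$ such that $a=a_x$ satisfies $\E_\Q[-\log\Pr_a(\mathcal E)]\le\Delta$, where $\Delta=\kappa s^2/(t-s)$.

\medskip\noindent\textbf{Step 3: averaging out the thinning.}
Call $a$ \emph{good} if $\|a\|\le(1+\eps)\kappa$ and $\Pr_a(\mathcal E)\ge e^{-4\Delta/\eps}$. By two first moment bounds, $a$ is good with probability at least $\frac\eps{1+\eps}-\frac\eps4\ge\frac\eps4$. Let $Z$ be the average of $\mathbf 1_{\{a\text{ good}\}}Z_a$ over the law of $a$. Then
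\[\E[Z\mathbf 1_{\mathcal E}]\ge\frac\eps4e^{-4\Delta/\eps}.\]
Let $a'$ be an independent copy of $a$, and put $M=(1+\eps)\kappa s$. For fixed $a,a'$ we have $\E[Z_aZ_{a'}]=e^{s\|aa'\|}$. The exponent is at most $M$ when $a$ is good, and by~\eqref{eq:a} its mean is at most $s\kappa/m\le M/m$. Since $e^z\le1+ze^M/M$ on $[0,M]$, we obtain $\E Z^2\le1+e^M/m$.

Suppose now that~\eqref{eq:hazard} fails. Then $\E Z^2\le2$ and $\Delta\le\eps^2\log m/400$, so the Cauchy--Schwarz inequality gives
\[f(s)\ge\frac{(\E[Z\mathbf 1_{\mathcal E}])^2}{\E Z^2}\ge\frac{\eps^2}{32}m^{-\eps/50}.\]
However $f(s)\le(1+\eps)^{-K}\le m^{-\eps/26}$ by Lemma~\ref{lem:threshold}. This is a contradiction for large $m$.
\end{proof}

\subsection{Proofs: upper bounds on the ratios}\label{sec:upper}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Let $X\equiv_rY$ be transitive and $k$-uniform. By~\eqref{eq:meanmedian} it suffices to bound $\tau_Y/\tau_X$. Fix $\eps\in(0,\frac12]$, take $\theta$ and $c$ from Lemma~\ref{lem:compare}(b) and $C$ from Theorem~\ref{thm:tail}, and put $y=\frac{\theta\log n+\log2}{(1-\eps)\log m}$. Then $f_Y((C+y)\tau_X/c)\le n^\theta m^{-(1-\eps)y}=\frac12$. As $\frac{\log n}{L_r\log m}=\lambda+\frac1{L_r}$, we conclude that
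\[\frac{\tau_Y}{\tau_X}\le\frac{C+y}c\le(1-\eps)^{-4}\lambda+C',\]
where $C'$ depends only on $\eps$. This gives the upper bounds in (ii) and (iii).

For (i), suppose that $\lambda\to0$. Passing to a subsequence, we may assume that $\log k/\log m$ either tends to $0$ or is bounded away from $0$. In the first case Proposition~\ref{prop:elementary} gives $\tau_Y/\tau_X\le1+o(1)$. In the second $L_r\to\infty$, so by Proposition~\ref{prop:L}
\[\zeta:=\frac{\log n}{H_r\log m}=O\Big(\lambda+\frac1{L_r}\Big)=o(1).\]
Apply Lemma~\ref{lem:compare}(a) with $\theta=1/(H_r\sqrt\zeta)$, which is at most $1$ because $\zeta\ge1/H_r$. Then $c=1-o(1)$ and $n^\theta=m^{\sqrt\zeta}=m^{o(1)}$. For each fixed $\eps>0$, Lemma~\ref{lem:threshold} yields
\[f_Y\big((1+\eps)\tau_X/c\big)\le m^{o(1)}(1+\eps)^{-K}=o(1).\]
Hence $\tau_Y/\tau_X\le1+o(1)$ in this case too. Since $R(n,k,r)\ge1$, we get $R(n,k,r)\to1$.
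\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:all}]
Let $X\equiv_rY$, and put $\mu=\E T(X)$.

\medskip\noindent\textbf{Part (i).} Independence of disjoint time intervals gives $f_X(s+t)\le f_X(s)f_X(t)$. So $g(t)=\int_t^\infty f_X$ satisfies $g\le\mu f_X=-\mu g'$, and therefore $g(t)\le\mu e^{-t/\mu}$. Take $\theta$ and $c$ from Lemma~\ref{lem:compare}(b), and let $t_0=\mu\theta\log n$. Then
\[\E T(Y)\le\frac{t_0+n^\theta g(t_0)}c\le\mu\,\frac{\theta\log n+1}c=\mu\Big((1-\eps)^{-3}\frac{\log n}{L_r}+\frac1c\Big).\]
Here $c$ depends only on $\eps$, while $\log n/L_r\to\infty$. The bound follows.

\medskip\noindent\textbf{Part (ii).} We have $\Pr(A\subseteq U_t^X)=\exp(-t\Pr(A\cap X\ne\emptyset))$. By inclusion--exclusion, the random sets $V\setminus U_t^X$ and $V\setminus U_t^Y$ are thus $r$-equivalent. Fix $W\ne\emptyset$, and let $u_t^X$ and $u_t^Y$ be the proportions of $W$ covered at time $t$. By \eqref{eq:poly} and \eqref{eq:cheb}, uniformly in $W$ and $t$,
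\[(1-o(1))\Pr(u_t^Y\le1-\delta_r)\le\E\big[1-\Pi_r(u^Y_t)\big]=\E\big[1-\Pi_r(u^X_t)\big]\le f_X(t).\]
Integrating over $t$, we see that the $Y$-collector needs expected time at most $(1+o(1))\mu$ to leave fewer than $\delta_r|W|$ elements of $W$ uncovered. Let $j=\lceil\frac1{2\alpha}\rceil$. Since $2\alpha j>1$, we have $n\delta_r^j<1$ for large $n$. Applying the strong Markov property $j$ times gives $\E T(Y)\le(j+o(1))\mu$.
\end{proof}

\section{Fast and slow coverage with the same intensities}\label{sec:constructions}

\subsection{Matching moments}
Call two $[0,1]$-valued random variables $\xi,\xi'$ an \emph{$r$-matched pair} if their first $r$ moments agree. They will be the proportions of an arc covered by our two coupons. The fast coupon sometimes covers the whole arc, and the slow one never does.

\begin{lemma}\label{lem:match}
\begin{enumerate}[(a)]
\item Let $b$ and $\delta b$ be positive integers with $2r^2\delta<1$. There is an $r$-matched pair with values in $\frac1b\Z$ such that $\xi'\le1-\delta$ and $\Pr(\xi=1)\ge1-2r^2\delta$.
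\item For all $r$ and $\eps>0$ there are a positive integer $D$ and an $r$-matched pair with values in $\frac1D\Z$ such that $\xi'<1$, $p:=\Pr(\xi=1)>0$ and $\E\ell(\xi')\le(L_r+\eps)p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G\subset[0,1)$ be finite and let $w:G\to[0,\infty)$. Suppose that $P(1)\le M$ for every polynomial $P$ of degree at most $r$ with $0\le P\le w$ on $G$. This linear program is feasible and bounded. By duality there are $\alpha,\beta:G\to[0,\infty)$ with $\sum_G\beta w\le M$ and
\[P(1)+\sum_{u\in G}\alpha(u)P(u)=\sum_{u\in G}\beta(u)P(u)\qquad\text{whenever }\deg P\le r.\]
Taking $P=1$ shows that the measures on the two sides have equal mass. Normalising them gives an $r$-matched pair with $\xi\in G\cup\{1\}$, $\xi'\in G$, $\Pr(\xi=1)>0$ and $\E w(\xi')\le M\,\Pr(\xi=1)$.

For (a), take $G=\{0,\frac1b,\dots,1-\delta\}$ and $w=1$. Every point of $[0,1]$ is within $\delta$ of $G$, so Markov's inequality gives $\max_{[0,1]}|P|\le1+2r^2\delta\max_{[0,1]}|P|$. We may thus take $M=1/(1-2r^2\delta)$.

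For (b), take $G=\{0,\frac1D,\dots,1-\frac1D\}$ and $w=\ell$. As $D$ runs through the powers of $2$ exceeding $r$, the feasible sets are compact and nested, and their intersection is the set of $r$-admissible polynomials. So we may take $M=L_r+\eps$ for some $D$.
\end{proof}

\subsection{Coupons built from patterns}
A \emph{pattern} is a partition of $V$ into non-empty parts $I_i$, together with integers $0\le J_i\le|I_i|$. It generates a coupon by selecting a uniformly random $J_i$-subset of each $I_i$, independently. The \emph{weight} of $v\in I_i$ in the pattern is $w_v=\ell(J_i/|I_i|)$, so that $v$ is missed with probability $e^{-w_v}$. The second moment method works well once the patterns are known.

\begin{lemma}\label{lem:slow}
\begin{enumerate}[(a)]
\item Given a finite list of patterns, let $\Sigma_v$ be the total weight of $v$. Coupons generated independently from these patterns cover $V$ with probability at most $1/\sum_ve^{-\Sigma_v}$.
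\item Let $Y$ be generated from a random pattern. If $\E w_v\le\gamma$ and $w_v\le\Lambda$ for all $v$, where $\Lambda=o(\log n)$, then $\E T(Y)\ge(1-o(1))\log n/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a fixed pattern, the events that two distinct elements are missed are non-positively correlated. By independence the same is true for a list of patterns. The number of uncovered elements therefore has variance at most its mean $\sum_ve^{-\Sigma_v}$, and (a) follows from Chebyshev's inequality.

For (b), fix $\eps\in(0,\frac12)$ and consider the patterns drawn by time $t=(1-2\eps)\log n/\gamma$. Each $\Sigma_v$ is a compound Poisson variable with mean at most $(1-2\eps)\log n$ and variance at most $\Lambda\log n$. So $\Pr(\Sigma_v>(1-\eps)\log n)=o(1)$ uniformly in $v$, and whp $\Sigma_v\le(1-\eps)\log n$ for at least half of all $v$. In that case $\sum_ve^{-\Sigma_v}\ge n^\eps/2$. By (a), $f_Y(t)\to1$.
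\end{proof}

We now define our transitive coupons. Let $V=\Z_n$ and $k=o(n)$, let $B$ be a fixed positive integer, and let $b=\Theta(k)$ be an integer. Let $\mathbf J=(J_1,\dots,J_B)$ be a random vector in $\{0,\dots,b\}^B$ such that
\[J_0:=k-(J_1+\dots+J_B)\ge0\quad\text{almost surely}.\]
Let $I_1,\dots,I_B$ be consecutive arcs of length $b$, starting at a uniformly random point independent of $\mathbf J$, and let $I_0$ be the rest of $\Z_n$. For large $n$ we have $|I_0|\ge k$, so this defines a random pattern. Denote by $X(\mathbf J)$ the coupon which it generates. It is $k$-uniform and rotation-invariant.

\begin{lemma}\label{lem:arcs}
\begin{enumerate}[(a)]
\item If $\mathbf J$ and $\mathbf J'$ have the same mixed moments of total degree at most $r$, then $X(\mathbf J)\equiv_rX(\mathbf J')$.
\item If $\sum_{i=1}^B\Pr(J_i=b)>0$, then $\displaystyle\E T(X(\mathbf J))\le(1+o(1))\frac{n\log m}{b\sum_{i=1}^B\Pr(J_i=b)}$.
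\item If $J_1,\dots,J_B<b$ almost surely, then for every $v$
\[\E w_v=\frac bn\sum_{i=1}^B\E\ell(J_i/b)+(1+o(1))\frac{\E J_0}n .\]
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the pattern, and let $a_i=|A\cap I_i|$. The coupon contains $A$ with probability $\prod_{i=0}^B\binom{J_i}{a_i}/\binom{|I_i|}{a_i}$. This is a polynomial in $J_1,\dots,J_B$ of total degree at most $|A|$, which proves (a).

For (b), divide $\Z_n$ into $M=O(m\log m)$ arcs of length at most $\lceil b/\log m\rceil$. A given one of these lies inside $I_i$ with probability at least $\frac bn(1-\frac1{\log m})$, and these events are disjoint for $1\le i\le B$. Coupons containing it therefore arrive at rate at least $\rho=\frac bn(1-\frac1{\log m})\sum_i\Pr(J_i=b)$. Hence $f(t)\le\min(1,Me^{-\rho t})$ and $\E T\le(1+\log M)/\rho$.

Part (c) holds because $\Pr(v\in I_i)=|I_i|/n$ and $J_0/|I_0|=O(1/m)$.
\end{proof}

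\subsection{Proofs: lower bounds on the ratios}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
The lower bound in (ii) follows from (iii) by passing to a subsequence, so we prove (iii) and (i).

\medskip\noindent\textbf{Part (iii).} Since $\lambda\to\infty$, we have $\log k=(1+o(1))\log n$ and $r=k^{o(1)}$. Passing to a subsequence, we may assume that $r\to\infty$ or that $r$ is fixed.

Suppose first that $r\to\infty$. Take $B=1$ and $b=k$, and apply Lemma~\ref{lem:match}(a) with $\delta=\lceil k/(r^2\log r)\rceil/k$. Then $\Pr(\xi=1)=1-o(1)$ and $\log(1/\delta)=(1+o(1))L_r=o(\log n)$. Let $X=X(k\xi)$ and $Y=X(k\xi')$. By Lemma~\ref{lem:arcs} we have $X\equiv_rY$ and $\E T(X)\le(1+o(1))m\log m$. The weights of $Y$ are at most $\log(1/\delta)$, and their means are at most $(\log(1/\delta)+2)/m$. Lemma~\ref{lem:slow}(b) gives $\E T(Y)\ge(1-o(1))m\log n/L_r$, as required.

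Now let $r$ be fixed. With a single arc, the $J_0$ elements added to make the coupon $k$-uniform could cost a constant factor. We therefore use many arcs, whose densities are $r$-wise independent but have an almost constant sum. Fix $\eps>0$ and take $D,\xi,\xi',p$ from Lemma~\ref{lem:match}(b). Put $\mu=\E\xi=\E\xi'>0$ and $\eta=\eps p/4$. Let $a_0,\dots,a_{r-1}$ be independent and uniform on $[0,1)$, and for $B\geq r$ set
\[z_i=\sqrt2\,i^r+a_{r-1}i^{r-1}+\dots+a_0\pmod 1,\qquad1\le i\le B.\]
Any $r$ of the $z_i$ are independent and uniform. Indeed, the associated Vandermonde matrix is integral and non-singular, so it preserves Haar measure on $(\mathbb R/\Z)^r$.

We use Weyl's equidistribution theorem~\cite{Weyl} in the following form. If $B$ is large in terms of $r$ and $\eta$, then for \emph{all} values of $a_0,\dots,a_{r-1}$ and all intervals $I\subseteq[0,1)$, the proportion of $i\le B$ with $z_i\in I$ is within $\eta$ of the length of $I$. (Weyl's exponential sum estimates do not depend on the lower coefficients, and the Erd\H os--Tur\'an inequality turns them into a uniform discrepancy bound.) Fix such a $B$.

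Choose non-decreasing functions $\varphi,\varphi'$ on $[0,1)$, with values in the supports of $\xi,\xi'$, which send Lebesgue measure to the laws of $\xi,\xi'$. Their superlevel sets are intervals. Hence $\frac1B\sum_i\varphi(z_i)$ and $\frac1B\sum_i\varphi'(z_i)$ always lie in $[\mu-\eta,\mu+\eta]$. Let $b$ be the largest multiple of $D$ with $Bb(\mu+\eta)\le k$, and put
\[J_i=b\,\varphi(z_i),\qquad J'_i=b\,\varphi'(z_i)\qquad(1\le i\le B).\]
Then $b=\Theta(k)$, and for large $n$ we have $0\le J_0,J_0'\le2\eta Bb+O(1)\le3\eta Bb$. A mixed moment of total degree at most $r$ involves at most $r$ coordinates, so it factorises, and takes the same value for $\mathbf J$ and $\mathbf J'$. Thus $X=X(\mathbf J)$ and $Y=X(\mathbf J')$ are $r$-equivalent.

Lemma~\ref{lem:arcs} gives $\E T(X)\le(1+o(1))n\log m/(Bbp)$. The weights of $Y$ are bounded, and
\[\E w_v\le\frac{Bb}n\big(\E\ell(\xi')+4\eta\big)\le\frac{Bbp}n(L_r+2\eps).\]
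By Lemma~\ref{lem:slow}(b),
\[\frac{\E T(Y)}{\E T(X)}\ge(1-o(1))\frac{\log n}{(L_r+2\eps)\log m}.\]
Since $\eps$ was arbitrary, (iii) follows.

\medskip\noindent\textbf{Part (i).} Suppose that $\lambda\ge c_0$ along a subsequence, where $c_0\in(0,1]$ is fixed. Along it, $k\ge m^{c_0}$ and $r=k^{o(1)}$. Fix $\eps\in(0,c_0/12)$ so small that $\eta=c_0/(4\log(23/\eps))$ satisfies $(1+\eta)(1-\eps)>1$. Note that $\eta<1/e$.

Take $B=1$, $b=k$ and $\delta=\lfloor\eps k/(2r^2)\rfloor/k$, and let $X=X(k\xi)$ and $Y=X(k\xi')$, with $\xi,\xi'$ from Lemma~\ref{lem:match}(a). Then $X\equiv_rY$ and $\Pr(\xi=1)\ge1-\eps$, so $\E T(X)\le(1+o(1))m\log m/(1-\eps)$. It is therefore enough to show that $f_Y(t)\to1$ for $t=(1+\eta)m\log m$. We do so by finding a short arc which has been hit unusually rarely.

Consider the $\lfloor m/2\rfloor$ arcs of length $\lceil k/\log m\rceil$ which start at $0,2k,4k,\dots$. No arc of length $k$ meets two of them. For each, count the patterns drawn by time $t$ whose arc $I_1$ meets it. These counts are independent Poisson variables of mean $\nu=(1+\eta+o(1))\log m$. Each equals $N=\lfloor\eta\log m\rfloor$ with probability at least
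\[e^{-\nu}(\nu/N)^N\ge m^{-1-\eta+\eta\log(1/\eta)-o(1)}\gg1/m .\]
So whp one of the short arcs, $A$ say, has count $N$. For large $n$ we have $\log(1/\delta)\le\log(3r^2/\eps)\le L_r\log(23/\eps)$. Hence for $v\in A$ the patterns with $v\in I_1$ contribute at most
\[N\log(1/\delta)\le\frac{c_0}4L_r\log m\le\frac14\log k\]
to $\Sigma_v$.

The other patterns contribute at most the sum of $\ell(J_0/(n-k))$ over all patterns drawn by time $t$. Since $\E J_0=k\E(1-\xi')=k\E(1-\xi)\le\eps k$, this sum has mean at most $2\eps\log m$ and variance $O(t/m^2)=o(1)$. So whp it is at most $3\eps\log m\le\frac14\log k$. Thus whp
\[\sum_{v\in A}e^{-\Sigma_v}\ge\frac{\sqrt k}{\log m}\to\infty,\]
and Lemma~\ref{lem:slow}(a) gives $f_Y(t)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slowfast}]
Apply Lemma~\ref{lem:match}(a) with $b=k$ and $\delta=\lfloor k/(4r^2)\rfloor/k$. Then $\Pr(\xi=1)\ge\frac12$ and $\log(1/\delta)=O(L_r)=o(\log n)$. Put $\rho=1/(L_r\sqrt\lambda)$. Let $X$ be distributed as $X(k\xi)$ with probability $\rho$, and as a uniformly random $k$-set otherwise. Define $Y$ in the same way from $\xi'$. These coupons are transitive, $k$-uniform and $r$-equivalent. Ignoring the uniformly random $k$-sets and using Lemma~\ref{lem:arcs}(b),
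\[\E T(X)\le(2+o(1))\frac{m\log m}\rho=(2+o(1))\frac{m\log k}{\sqrt\lambda}=o(m\log n).\]
A uniformly random $k$-set is generated by a pattern with one part. So the weights of $Y$ are $O(L_r)$, with means at most $\ell(1/m)+O(\rho L_r/m)=(1+o(1))/m$. Lemma~\ref{lem:slow}(b) gives $\E T(Y)\ge(1-o(1))m\log n$, and the reverse inequality follows from Proposition~\ref{prop:elementary} and~\eqref{eq:meanmedian}.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:all}]
Given an $r$-matched pair with values in $\frac1n\Z$, let $X$ and $Y$ be uniformly random subsets of $V$ of the random sizes $n\xi$ and $n\xi'$. The intensities of $X$ are $\E\binom{n\xi}{|A|}/\binom n{|A|}$, so $X\equiv_rY$. Also $\E T(X)\le1/\Pr(\xi=1)$, and every element has weight $\ell(\xi')$ in $Y$.

If $r$ is fixed, use the pair from Lemma~\ref{lem:match}(b). When $D\mid n$, Lemma~\ref{lem:slow}(b) gives a ratio of at least $(1-o(1))\log n/(L_r+\eps)$. For general $n$, carry out the construction on $D\lfloor n/D\rfloor$ elements, and include the remaining elements in a coupon exactly when one fixed element is included. This preserves both $r$-equivalence and the covering times.

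If $r\to\infty$ and $r^2\log r=o(n)$, use Lemma~\ref{lem:match}(a) with $b=n$ and $\delta=\lceil n/(r^2\log r)\rceil/n$. Then $\E T(X)=1+o(1)$. When $r=n^{o(1)}$, Lemma~\ref{lem:slow}(b) with $\gamma=\Lambda=\log(1/\delta)=(1+o(1))L_r$ completes the proof of (i).

In (ii), let $j=\lceil\frac1{2\alpha}\rceil$. There is nothing to prove if $j=1$, so let $\alpha<\frac12$ and use the last construction. Then $n\delta^{j-1}=n^{1-2\alpha(j-1)+o(1)}\to\infty$. By Lemma~\ref{lem:slow}(a), whp the first $j-1$ copies of $Y$ do not cover $V$. Hence $\E T(Y)\ge j-o(1)$.
\end{proof}

\section{Concluding remarks}
Theorem~\ref{thm:main} concerns the information carried by the intensities in the worst case. When $\lambda\to0$ it shows that they determine the covering time asymptotically, but it does not supply a formula for it. When $\lambda\to\infty$, particular collectors may of course still be located by their pairwise intensities, as in the applications in~\cite{FLM}.

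Two ranges remain in which we do not have the asymptotic value of $R(n,k,r)$. If $k=o(n)$ and $\lambda$ tends to a positive constant, we have shown only that $R(n,k,r)$ is bounded and bounded away from $1$. If $k/n$ is a positive constant, Theorem~\ref{thm:main} does not apply. For the first range, a natural step would be to extend the optimal exponent of Theorem~\ref{thm:tail} down to the median.

\begin{problem}
Let $k=o(n)$.
\begin{enumerate}
\item Does every transitive $k$-uniform coupon satisfy $f((1+y)\tau)\le m^{-y+o(1)}$ for each fixed $y>0$?
\item Determine $R(n,k,r)$ asymptotically when $\lambda$ tends to a positive constant.
\end{enumerate}
\end{problem}

\begin{thebibliography}{99}
\bibitem{Aldous} D.~Aldous, Threshold limits for cover times, \emph{J. Theoret. Probab.} 4 (1991), 197--211.
\bibitem{BS} D.~Berend and T.~Sher, Asymptotic results for uniform group drawing in the coupon collector's problem, arXiv:2605.06953.
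\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson, Bounded indistinguishability and the complexity of recovering secrets, \emph{CRYPTO 2016}.
\bibitem{FLM} V.~Falgas-Ravry, J.~Larsson and K.~Markstr\"om, Speed and concentration of the covering time for structured coupon collectors, \emph{Adv. Appl. Probab.} 52 (2020). Numbering refers to arXiv:1601.04455v1.
\bibitem{FL} S.~Franz and M.~Leone, Replica bounds for optimization problems and diluted spin systems, \emph{J. Stat. Phys.} 111 (2003), 535--564.
\bibitem{KLS} J.~Kahn, N.~Linial and A.~Samorodnitsky, Inclusion-exclusion: exact and approximate, \emph{Combinatorica} 16 (1996), 465--477.
\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long and D.~Minzer, Hypercontractivity for global functions and sharp thresholds, \emph{J. Amer. Math. Soc.} 37 (2024). Numbering refers to arXiv:1906.05568.
\bibitem{LN} N.~Linial and N.~Nisan, Approximate inclusion-exclusion, \emph{Combinatorica} 10 (1990), 349--365.
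\bibitem{Montanari} A.~Montanari, Estimating random variables from random sparse observations, \emph{European Trans. Telecommun.} 19 (2008), 385--403.
\bibitem{PT} D.~Panchenko and M.~Talagrand, Bounds for diluted mean-fields spin glass models, \emph{Probab. Theory Related Fields} 130 (2004), 319--336.
\bibitem{RT} P.~Raghavendra and N.~Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{SODA 2012}.
\bibitem{Weyl} H.~Weyl, \"Uber die Gleichverteilung von Zahlen mod. Eins, \emph{Math. Ann.} 77 (1916), 313--352.
\bibitem{ZS} N.~I.~Zderzhikov and D.~A.~Shabanov, Extremal distributions for $(a:b)$-cuts in hypergraphs and the coupon collector's problem with group drawings, arXiv:2611.38970.
\bibitem{Zhao} Y.~Zhao, \emph{Generalizations and applications of hypercontractivity and small-set expansion}, PhD thesis, Carnegie Mellon University, 2021.
\end{thebibliography}

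\end{document}
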